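\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{xcolor}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=teal,linkcolor=teal,urlcolor=teal]{hyperref}

\def\E#1{\mathbb{E}\left[#1\right]}
\def\P#1{\mathbb{P}\left[#1\right]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S\arabic{slemma}}

\title{\bf What Treatment Effect Derivatives Identify: Sharp Bounds on External Validity in Multisite Regression Discontinuity Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
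\maketitle

\begin{abstract}
The treatment effect derivative (TED) has been proposed as a measure of the external validity of a regression discontinuity (RD) effect. We determine what TEDs identify at a positive distance from the cutoff without a functional form or a derivative bound. We consider a population of sites, each with one cutoff and its own continuously differentiable effect function. Cutoffs are continuously distributed and independent of the effect functions, and the RD effect and TED have a smooth positive density with decaying tails. Up to weak closure, the identified set for the joint law of a site's effects at its cutoff and at another score consists exactly of the couplings that are more concordant than one least favorable law, given by a minimum-cut formula. If the data are consistent with linear effect functions, this law is the one produced by linear extrapolation. If the RD effect and TED are Gaussian, it is Gaussian, and the bounds become trivial at an explicit distance. We also give a uniform band, with coverage averaged over sites, that needs no extrapolation window.
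\end{abstract}

\section{Introduction}\label{sec: introduction}
A causal estimate is useful for policy to the extent that it carries over to the people whom the policy would reach. In a regression discontinuity (RD) design, the estimate refers to units at the cutoff \citep{Hahn}, and almost every reform concerns units elsewhere. The question of external validity is then how well the effect at the cutoff predicts the effect at another score.

\citet{DL} propose to address this question with the treatment effect derivative (TED), the slope at the cutoff of the treatment effect function $\tau$. \citet{Okamoto} develops joint inference for the RD effect and the TED and recommends that every RD study report both. A slope at one point, however, does not restrict a smooth function at any other point. To say something at a positive distance, \citet{Okamoto} assumes that $\tau$ is linear over a window. This leaves open whether TEDs have any content for external validity when no such assumption is made.

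This article answers that question for a population of RD designs. Suppose that the recommendation is followed, so that the RD effect and TED are known for many sites, such as schools or districts with their own thresholds. Each site has its own effect function and reveals its level and slope at one point. We assume that the cutoffs are continuously distributed and independent of the effect functions; they may depend arbitrarily on untreated outcomes. The distribution of $\tau(x)$ across sites is then identified at each score $x$. But external validity concerns the \textit{joint} law of $\tau(s)$ and $\tau(t)$ at a site with cutoff $s$. This law determines how often the RD effect has the wrong sign at $t$, and how large an error is made by extending it there. No site reveals both values.

Our main result characterizes the identified set for this joint law, up to weak closure, when the RD effect and TED have a regular density. To see the idea, draw a curve from $(s,a)$ to $(t,b)$. A site with $\tau(s)\le a$ and $\tau(t)>b$ must cross the curve from below. The expected number of such crossings is identified from the joint distribution of RD effects and TEDs. Minimizing it over curves gives a bound
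\[
\P{\tau(s)\le a,\ \tau(t)>b}\le D_{s,t}(a,b).
\]
Theorem \ref{thm: main} shows that these inequalities and the two marginals are \textit{all} that the data imply. It also shows that a single least favorable law meets every inequality with equality. Sharp bounds on the probability of a sign reversal and on convex losses from extrapolation follow. Thus the population distribution of TEDs bounds the failure of external validity at a positive distance. In contrast, the model leaves unrestricted the dependence between a site's \textit{own} TED and its distant effect, given its RD effect (Proposition \ref{prop: own}).

The theorem also gives linear extrapolation a new interpretation. If the observed distribution is consistent with linear effect functions, then linear extrapolation produces exactly the least favorable law (Proposition \ref{prop: linear}). The frequency of sign reversals that it predicts is then a sharp upper bound, even when linearity is false. For Gaussian RD effects and TEDs, the least favorable correlation is the cosine of an identified angle, and the bounds become trivial exactly when that angle reaches $\pi$ (Proposition \ref{prop: gauss}).

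For inference, we give a band that covers a site's entire effect function with prescribed probability. It requires no extrapolation window, and it remains asymptotically valid when calibrated with noisy, asymptotically unbiased derivative estimates (Propositions \ref{prop: band} and \ref{prop: feasible}). All probabilities in this article are taken over the population of sites. The results do not apply to an isolated study with no such reference population.

\subsection*{Related Literature}
The closest works are \citet{DL} and \citet{Okamoto}. Other single-cutoff extrapolation methods use covariates \citep{AR,DK}, a polynomial continuation conditional on covariates \citep{HLSU}, or bounds on counterfactual variation supplied by the researcher \citep{Sun}. With several cutoffs, \citet{CKTV} assume that untreated regression functions are parallel. With many cutoffs, \citet{Bertanha} estimates counterfactual average effects assuming that all subpopulations share one effect function. We allow that function to differ freely across sites and study the dependence between effects within a site. The view of a policy threshold as a random draw appears in \citet{GJ}, and \citet{INO} study designs with randomized thresholds.

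Bounds on a joint law of counterfactuals usually start from the Fr\'echet--Hoeffding inequalities \citep{HSC}. Theorem \ref{thm: main} is their sharp counterpart for a random curve whose value and derivative have a known joint law at each point. We are not aware of an earlier result of this kind.

The proof borrows several ideas. The upper bound rests on the crossing formula of \citet{Rice}, and its sharpness is a max-flow min-cut statement in the spirit of \citet{FF}. Laws of paths with prescribed one-point marginals are the generalized flows of \citet{Brenier}. Our rule for rerouting curves at crossings is the Demazure product of permutations. Its min-plus description, due to Chan and Pflueger, is extended to copulas by \citet{Defant}; see also \citet{PT}. The mass transfers in Lemma \ref{lem: uncross} are those of \citet{Tchen} and \citet{ET}. The correlation bound in Proposition \ref{prop: gauss} is the geometric argument behind the inequality of \citet{MT}, and Proposition \ref{prop: band} applies the maximal inequality of \citet{GM}.

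\subsection*{Plan of the Article}
Section \ref{sec: sharp} sets up the model, states the identification results, and constructs the uniform band. Section \ref{sec: illustrations} solves the linear and Gaussian cases. Section \ref{sec: conclusion} draws recommendations for practice. The proofs are in the Appendix.

\section{External Validity and Extrapolation under Multisite Sharp RD}\label{sec: sharp}
\subsection{Setup}
Normalize the range of the running variable to $\X\coloneqq[-1,1]$. A \textit{site} consists of a cutoff $C\in\X$ and a distribution of $(Y(0),Y(1),X)$ in which $X$ has a positive density on $\X$. The observed outcome is $Y=Y(\mathbf{1}\{X\ge C\})$. Let $\mu_-(x)$ and $\mu_+(x)$ be the within-site means of $Y(0)$ and $Y(1)$ given $X=x$, and let $\tau\coloneqq\mu_+-\mu_-$.

Sites are drawn from a population, so $C$ and $\tau$ are random. For identification, we take as known the distribution across sites of the cutoff and the within-site law of $(Y,X)$. The range of the outcomes is unrestricted. The model is the following.

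\begin{assumption}\label{as: model}
(i) At every site, $\mu_-$ and $\mu_+$ are continuously differentiable on $\X$.
(ii) The cutoff $C$ is independent of $\tau$ and has a continuous, strictly positive density $\lambda$ on $\X$.
\end{assumption}

By (i), the jumps at $C$ in the level and slope of the observed regression function equal the RD effect $\tau(C)$ and the TED $\tau'(C)$, as in \citet{DL}. Part (ii) permits cutoffs to be chosen on the basis of baseline outcomes but not on the basis of gains. The next assumption is a regularity condition on observables.

\begin{assumption}\label{as: density}
Given $C=x$, the pair $(\tau(C),\tau'(C))$ has a density $p(x,y,v)$ that is strictly positive and twice continuously differentiable on $\X\times\R^2$. The function $p$ and its partial derivatives up to order two are bounded in absolute value by $B(1+|y|)^{-4}(1+|v|)^{-4}$ for some $B<\infty$.
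\end{assumption}

The constant $B$ does not enter any bound. Call a law $P$ on $C^1(\X)$ \textit{compatible} if, for $f\sim P$ and every $x\in\X$, the pair $(f(x),f'(x))$ has density $p(x,\cdot,\cdot)$. The first lemma shows that the rest of the data adds nothing to $p$.

\begin{lemma}\label{lem: compatible}
Suppose Assumptions \ref{as: model}--\ref{as: density} hold. A law $P$ is the law of $\tau$ in some population that satisfies Assumption \ref{as: model} and generates the observed data if and only if $P$ is compatible.
\end{lemma}

Fix a cutoff $s$ and a target score $t$ with $-1<s<t\le1$; targets to the left are handled by reflection. By independence, the law of $(\tau(s),\tau(t))$ among sites with cutoff $s$ is its unconditional law. We define the \textit{identified set} $\mathcal{I}_{s,t}$ as the weak closure of the set of laws of $(f(s),f(t))$ under compatible $P$. Its members are couplings of $F_s$ and $F_t$, where $F_x$ is the identified distribution function of $\tau(x)$. We identify a bivariate law with its distribution function $H$, and call $H$ \textit{more concordant} than another coupling $H^\star$ if $H\ge H^\star$ pointwise.

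\subsection{The Sharp Identified Set}\label{subsec: set}
Write $z_+\coloneqq\max\{z,0\}$ and $z_-\coloneqq\max\{-z,0\}$. The rate at which effect functions cross upward through a curve of slope $w$ at the point $(x,y)$ is
\[
L(x,y,w)\coloneqq\int (v-w)_+\,p(x,y,v)\,dv.
\]
Define the \textit{minimum cut}
\begin{equation}\label{eq: D}
D_{s,t}(a,b)\coloneqq\inf\left\{\int_s^t L\big(x,\gamma(x),\gamma'(x)\big)\,dx:\ \gamma\text{ is Lipschitz},\ \gamma(s)=a,\ \gamma(t)=b\right\}.
\end{equation}

\begin{lemma}\label{lem: rice}
Under Assumptions \ref{as: model}--\ref{as: density}, every compatible $P$ satisfies $P[f(s)\le a,\ f(t)>b]\le D_{s,t}(a,b)$ for all $a,b\in\R$.
\end{lemma}

One might expect this bound to be loose. It counts repeated crossings by the same site, it uses a different curve for each $(a,b)$, and it concerns only quadrants. Our main result is that nothing is lost.

\begin{theorem}\label{thm: main}
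Suppose Assumptions \ref{as: model}--\ref{as: density} hold, and let $H^\star_{s,t}(a,b)\coloneqq F_s(a)-D_{s,t}(a,b)$.
\begin{itemize}
\item[(i)] $H^\star_{s,t}$ is a distribution function with marginals $F_s$ and $F_t$.
\item[(ii)] The identified set is
\[
\mathcal{I}_{s,t}=\left\{H:\ H\text{ is a coupling of }F_s\text{ and }F_t,\text{ and }H\ge H^\star_{s,t}\right\}.
\]
\item[(iii)] For each $s$, there is one sequence of compatible laws under which $(f(s),f(t))$ converges in distribution to $H^\star_{s,t}$ for every $t\in(s,1]$.
\end{itemize}
\end{theorem}

We call $H^\star_{s,t}$ the \textit{least favorable law}. By (iii), the worst case for external validity is the same for every target score to the right of the cutoff. The populations constructed in the proof reproduce the observed data exactly, and their effect functions are three times continuously differentiable.

The construction has three steps. First, we draw many curves from a compatible law and exchange their continuations wherever two of them cross. This changes which starting point is joined to which endpoint, but leaves the distribution of levels and slopes intact. Always sending upward the curve that started lower attains $H^\star_{s,t}$ in the limit. Second, undoing crossings reaches every more concordant coupling. Third, we remove the resulting kinks without changing $p$.

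\begin{corollary}\label{cor: loss}
Suppose Assumptions \ref{as: model}--\ref{as: density} hold. Over $\mathcal{I}_{s,t}$, the probability that $\tau(s)$ and $\tau(t)$ have opposite signs takes exactly the values in
\[
\Big[\,|F_t(0)-F_s(0)|,\ \ 2D_{s,t}(0,0)+F_t(0)-F_s(0)\,\Big].
\]
For every convex loss $\ell$ of at most quadratic growth, $\E{\ell(\tau(t)-\tau(s))}$ takes exactly the values in
\[
\left[\int_0^1\ell\big(F_t^{-1}(u)-F_s^{-1}(u)\big)\,du,\ \ \int\ell(b-a)\,dH^\star_{s,t}(a,b)\right].
\]
\end{corollary}

The TEDs enter only the upper endpoints. They can therefore establish that RD effects generalize well, but they cannot establish more instability than the marginals already show. If $F_s=F_t$, for example, the law with $\tau(t)=\tau(s)$ at every site belongs to $\mathcal{I}_{s,t}$, however dispersed the TEDs are.

It is natural to ask whether a site's own TED helps to predict its effect at $t$.

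\begin{prop}\label{prop: own}
Suppose Assumptions \ref{as: model}--\ref{as: density} hold, and let $P$ be compatible. Let $(U_s,W,U_t)$ be any random vector such that $(U_s,W)$ has density $p(s,\cdot,\cdot)$ and $(U_s,U_t)$ has the law of $(f(s),f(t))$ under $P$. Then $(f(s),f'(s),f(t))$ converges in distribution to $(U_s,W,U_t)$ along some sequence of compatible laws.
\end{prop}

Among sites with the same RD effect, a larger TED may thus go with a larger distant effect, go with a smaller one, or be unrelated to it. Using a site's own slope requires information beyond Assumption \ref{as: model}, such as the second derivatives used below.

\subsection{Inference without a Linear Treatment Effects Assumption}\label{subsec: band}
We now turn to bands that cover all scores at once. Let $Z$ denote $\tau$, or $\tau'$ if $\mu_-$ and $\mu_+$ are twice continuously differentiable. In either case $Z'(C)$ is identified at each site. Let $\Lambda$ be the distribution function of $C$ and let $V\coloneqq|Z'(C)|/\lambda(C)$. For $\alpha\in(0,1)$, define $k_\alpha$ as the unique solution of
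\begin{equation}\label{eq: k}
\alpha k=\int_{1-\alpha}^1F_V^{-1}(u)\,du+\E{(V-k)_+}.
\end{equation}

\begin{prop}\label{prop: band}
Suppose Assumption \ref{as: model} holds and $\E{V}<\infty$. Then
\begin{equation}\label{eq: band}
\P{\,|Z(x)-Z(C)|\le k_\alpha|\Lambda(x)-\Lambda(C)|,\ \forall x\in\X\,}\ge1-\alpha.
\end{equation}
If $F_V^{-1}$ is continuous on $(0,1)$ and $0\le k<k_\alpha$, then \eqref{eq: band} fails with $k$ in place of $k_\alpha$ in some population that satisfies Assumption \ref{as: model} and has the same $\lambda$ and the same law of $V$.
\end{prop}

For instance, suppose that $C$ is uniform and the TED is normal with mean zero and standard deviation $\varsigma$. The 95\% band is then approximately $\tau(C)\pm2.44\,\varsigma\,|x-C|$.

Derivatives are estimated imprecisely, but \eqref{eq: k} can be used without removing the noise. Suppose that $\lambda$ is known and that we observe $J$ sites with estimates $\tilde W_j$ of $Z_j'(C_j)$. For each $J$, the sites and their estimates are i.i.d. Let $\hat k_\alpha$ solve \eqref{eq: k} for the empirical distribution of $|\tilde W_j|/\lambda(C_j)$.

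\begin{prop}\label{prop: feasible}
Suppose Assumption \ref{as: model} holds and $V$ is integrable with unbounded support. Suppose that, as $J\to\infty$, $\mathbb{E}[\tilde W_j^2]$ stays bounded and $\mathbb{E}\big|\mathbb{E}[\tilde W_j\mid\text{site }j]-Z_j'(C_j)\big|\to0$. Then the probability in \eqref{eq: band}, with $\hat k_\alpha$ in place of $k_\alpha$, has limit inferior at least $1-\alpha$.
\end{prop}

With $Z=\tau$, one widens a site's $1-\alpha'$ confidence interval for the RD effect \citep{CCT} by $\hat k_\alpha|\Lambda(x)-\Lambda(C)|$ on each side. With $Z=\tau'$, one starts from the $1-\alpha'$ projection envelope of \citet{Okamoto}, which covers the tangent line $\tau(C)+\tau'(C)(x-C)$, and widens it by $\hat k_\alpha\int_C^x\{\Lambda(u)-\Lambda(C)\}\,du$. If the site-level procedure is asymptotically valid, the union bound shows that either band covers $\tau$ on all of $\X$ with asymptotic probability at least $1-\alpha-\alpha'$. This probability averages over the site and its cutoff.

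\subsection{Remarks}
\paragraph{Targeted Cutoffs.}
Independence can be relaxed in the upper bound. Suppose that the law of $\tau$ given $C=s$ is at most $\Gamma$ times its law given $C=x$, for each $x\in[s,t]$. The proof of Lemma \ref{lem: rice} takes expectations of nonnegative quantities only, so it gives $\P{\tau(s)\le a,\ \tau(t)>b\mid C=s}\le\Gamma D_{s,t}(a,b)$. We do not claim that this is sharp for $\Gamma>1$.

\paragraph{Estimating the Minimum Cut.}
Problem \eqref{eq: D} is a shortest-path problem in the plane. Confining $\gamma$ to $[-R,R]$ gives an upper bound that decreases to $D_{s,t}(a,b)$ as $R\to\infty$. Suppose an estimate $\hat p$ satisfies $\int(1+|v|)|\hat p-p|\,dv\le\eps$ on $\X\times[-R,R]$. By \eqref{eq: coercive} in the Appendix, the estimated crossing rate satisfies $|\hat L-L|\le c_R\,\eps(1+L)$ there. Hence the confined bound is estimated with error $O(\eps)$. We do not derive its limit distribution.

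\section{Illustrations}\label{sec: illustrations}
\subsection{Data Consistent with Linear Treatment Effects}
If every site's effect function is linear on $[s,t]$, then
\begin{equation}\label{eq: linear}
p(x,y,v)=p\big(s,\ y-(x-s)v,\ v\big)\quad\text{for all }x\in[s,t].
\end{equation}
This is a restriction on observables, and it can hold when the effect functions are not linear.

\begin{prop}\label{prop: linear}
Suppose Assumptions \ref{as: model}--\ref{as: density} and \eqref{eq: linear} hold. Then $H^\star_{s,t}$ is the law of $\big(\tau(s),\ \tau(s)+(t-s)\tau'(s)\big)$.
\end{prop}

Consider a researcher who extrapolates every site linearly and counts the sites whose effect changes sign. Under \eqref{eq: linear}, the resulting share is the largest one consistent with the data. The same holds for the mean of every loss in Corollary \ref{cor: loss}. In this sense, linearity is the most pessimistic account of how well the RD effect generalizes.

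\subsection{Gaussian Effects and Derivatives}
Let $\Sigma(x)$ be the covariance matrix of the RD effect and TED among sites with cutoff $x$. Define
\[
\omega(x)\coloneqq\frac{\sqrt{\det\Sigma(x)}}{\Sigma_{11}(x)},\qquad
\theta_{s,t}\coloneqq\min\left\{\int_s^t\omega(x)\,dx,\ \pi\right\}.
\]

\begin{prop}\label{prop: gauss}
Under Assumptions \ref{as: model}--\ref{as: density}, every law in $\mathcal{I}_{s,t}$ has correlation at least $\cos\theta_{s,t}$. If $p(x,\cdot,\cdot)$ is Gaussian for every $x$, then $H^\star_{s,t}$ is the Gaussian coupling of $F_s$ and $F_t$ with correlation $\cos\theta_{s,t}$. In that case $\mathcal{I}_{s,t}$ contains every coupling if and only if $\int_s^t\omega(x)\,dx\ge\pi$.
\end{prop}

The effect functions themselves need not form a Gaussian process. Suppose, for example, that $p$ is Gaussian and does not depend on the cutoff. Then $\omega=\mathrm{sd}(\text{TED})/\mathrm{sd}(\text{RD effect})$. The RD effect is guaranteed to be positively correlated with the effect at any distance below $\pi/(2\omega)$, and the TEDs impose no restriction beyond distance $\pi/\omega$. If the mean effect is zero, the sharp upper bound on the probability of a sign reversal at distance $\delta$ is $\min\{\omega\delta/\pi,1\}$.

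\section{Conclusion and Recommendations}\label{sec: conclusion}
We characterized what RD effects and TEDs reveal about the effect at another score, for a population of sites whose cutoffs are independent of their effect functions and whose observables have a regular density. The information consists of the marginal distributions and one least favorable coupling.

When many comparable designs are available, we suggest reporting the joint distribution of RD effects and TEDs across them. The angle $\theta_{s,t}$ is a simple summary, since it gives a valid correlation bound from second moments alone. The minimum cut gives the sharp bounds, and Section \ref{subsec: band} gives bands for individual sites. A single site's TED should be read as a statement about marginal changes in the score, unless information on curvature is brought in. Finding the sharp identified set when second derivatives are also used remains open.

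\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\begin{center}
{\Large\bf Appendix}
\end{center}

\section{Proofs}
Assumptions \ref{as: model}--\ref{as: density} are in force except in Section \ref{app: band}. We fix $s\in(-1,1)$.

\subsection{Proofs of Lemmas \ref{lem: compatible} and \ref{lem: rice}}
\begin{proof}[Proof of Lemma \ref{lem: compatible}]
In any population that satisfies Assumption \ref{as: model} and generates the data, independence implies that $(\tau(x),\tau'(x))$ has density $p(x,\cdot,\cdot)$ for almost every $x$. Both laws are weakly continuous in $x$, so this holds for every $x$.

Conversely, let $P$ be compatible. If $(C,f)\sim\lambda\otimes P$, then $(C,f(C),f'(C))$ has the same law as $(C,\tau(C),\tau'(C))$. For each site of the true population, draw $f$ from its conditional law under $\lambda\otimes P$ given that the first triple equals the site's value of the second. Then $f\sim P$ and $f$ is independent of $C$. Define new potential outcomes
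\[
\tilde Y(0)\coloneqq Y-\mathbf{1}\{X\ge C\}f(X),\qquad \tilde Y(1)\coloneqq\tilde Y(0)+f(X).
\]
The observed outcome is unchanged and the new effect function is $f$. The new untreated regression function is $\mu_-(x)+\mathbf{1}\{x\ge C\}\{\tau(x)-f(x)\}$. It is continuously differentiable because $\tau-f$ and its derivative vanish at $C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem: rice}]
We prove a slightly more general inequality. Let $f$ be a random Lipschitz function on $[x_0,x_1]\subset\X$ such that $(f(x),f'(x))$ has density $p(x,\cdot,\cdot)$ for almost every $x$. We claim that for every Lipschitz $\gamma$,
\begin{equation}\label{eq: rice}
\P{f(x_0)\le\gamma(x_0),\ f(x_1)>\gamma(x_1)}\le\int_{x_0}^{x_1}L(x,\gamma,\gamma')\,dx.
\end{equation}
Let $\psi_\eps$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\eps,\infty)$. The fundamental theorem of calculus applied to $\psi_\eps(f-\gamma)$ gives
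\[
\mathbf{1}\{f(x_0)\le\gamma(x_0),\ f(x_1)\ge\gamma(x_1)+\eps\}\le\int_{x_0}^{x_1}\psi_\eps'(f-\gamma)\,(f'-\gamma')_+\,dx.
\]
The expectation of the right-hand side is $\int_{x_0}^{x_1}\int_0^\eps\psi_\eps'(z)L(x,\gamma+z,\gamma')\,dz\,dx$. The function $L$ is continuous, and bounded when $w$ is bounded. Letting $\eps\to0$ proves \eqref{eq: rice}.
\end{proof}

\subsection{Constructing Compatible Laws}
For a smooth, compactly supported $\phi$, we have $\E{\phi(\tau(x_1))-\phi(\tau(x_0))}=\int_{x_0}^{x_1}\E{\phi'(\tau(x))\tau'(x)}dx$. Hence $\rho=p$ satisfies the continuity equation
\begin{equation}\label{eq: continuity}
\int\left\{\partial_x\rho(x,y,v)+v\,\partial_y\rho(x,y,v)\right\}dv=0\quad\text{for all }(x,y).
\end{equation}
We first prove a converse. It uses the following result \citep[Proposition 8.1.8]{AGS}. Let $(\nu_x)$ be a weakly continuous family of probability measures on $\R^d$, indexed by a compact interval, that solves $\partial_x\nu_x+\mathrm{div}(\mathbf{b}_x\nu_x)=0$. Suppose that $\mathbf{b}$ is continuously differentiable and $\iint|\mathbf{b}_x|\,d\nu_x\,dx<\infty$. Then the equation $z'=\mathbf{b}_x(z)$ has a solution on the whole interval for almost every initial point, and its flow maps the initial measure to $\nu_x$ for every $x$.

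\begin{slemma}\label{lem: realize}
Let $\rho$ satisfy \eqref{eq: continuity} and the positivity, smoothness, and decay conditions of Assumption \ref{as: density}. Then there is a finite measure on $C^1(\X)$ under which $(f(x),f'(x))$ has density $\rho(x,\cdot,\cdot)$ for every $x$. Its paths solve $f''=A(x,f,f')$ for a continuously differentiable function $A$.
\end{slemma}

\begin{proof}
By \eqref{eq: continuity}, the mass of $\rho(x,\cdot,\cdot)$ does not depend on $x$, so we may normalize it to one. Define
\[
G(x,y,v)\coloneqq-\int_{-\infty}^v(\partial_x\rho+u\,\partial_y\rho)(x,y,u)\,du=\int_v^\infty(\partial_x\rho+u\,\partial_y\rho)(x,y,u)\,du,
\]
where the equality is \eqref{eq: continuity}. The function $G$ is continuously differentiable. Using the first expression for $v\le0$ and the second for $v>0$, we see that $|G|$ is at most a constant times $(1+|y|)^{-4}(1+|v|)^{-2}$. Put $A\coloneqq G/\rho$. Then
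\[
\partial_x\rho+\partial_y(v\rho)+\partial_v(A\rho)=0,\qquad\iiint(|v|+|A|)\,\rho<\infty.
\]
Apply the cited result with $\mathbf{b}_x(y,v)=(v,A(x,y,v))$.
\end{proof}

Let $P^\circ$ denote the compatible law obtained from $\rho=p$.

Exchanging continuations of curves creates kinks, so we need a larger class of laws. Call a law $Q$ \textit{weakly compatible} if its paths are Lipschitz on $\X$ and continuously differentiable on $[-1,s]$, and $(f(x),f'(x))$ has density $p(x,\cdot,\cdot)$ for almost every $x$. For such paths, $f'(s)$ means the left derivative. The next lemma removes the kinks.

\begin{slemma}\label{lem: smooth}
Let $Q$ be weakly compatible and $\eps\in(0,1/2)$. There is a compatible $P$ such that
\[
\left|\mathbb{E}_P\,\psi\big(f(s),f'(s),f(x)\big)-\mathbb{E}_Q\,\psi\big(f(s),f'(s),f(x)\big)\right|\le c\,\eps
\]
for all $x\in\X$ and all $1$-Lipschitz $\psi$ with $|\psi|\le1$, where $c$ is an absolute constant.
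\end{slemma}

\begin{proof}
\textit{Step 1: labels.} Choose $K$ so that the event $E$ that $f$ is bounded by $K$ and $K$-Lipschitz has $Q[E]\ge1-\eps$. Partition $[-K,K]^2$ into cells $i=1,\ldots,M$ of diameter at most $\eps$, and pick a point $z_i$ in each. On $E$, let the label $I$ be the cell containing $(f(s),f'(s))$. Off $E$, let $I=1$. The measure $dr\,Q[E,\ I=i,\ (f(r),f'(r))\in\cdot\,]$ has a density $\sigma_i(r,y_0,v_0)$ supported in $\X\times[-K,K]^2$, and $\sum_i\sigma_i\le p$ almost everywhere.

\textit{Step 2: perturbation.} Let $\xi_0,\xi_1,\xi_2$ be independent of $f$ and of each other, with a smooth density $\kappa$ supported in $(-1,s)$. For small $\eta>0$, put
\[
g(x)\coloneqq f\big((1-\eta)x+\eta\xi_0\big)+\eta\xi_1+\eta\xi_2x,\qquad x\in\X.
\]
Write $\kappa_\eta(z)\coloneqq\kappa(z/\eta)/\eta$. On $E\cap\{I=i\}$, the pair $(g(x),g'(x))$ has density
\begin{align*}
\rho_i(x,y,v)=\iiint&\sigma_i(r,y_0,v_0)\,\kappa_\eta\big(r-(1-\eta)x\big)\,\kappa_\eta\big(v-(1-\eta)v_0\big)\\
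&\times\kappa_\eta\big(y-y_0-x\{v-(1-\eta)v_0\}\big)\,dr\,dy_0\,dv_0.
\end{align*}
This function is smooth and supported in $\X\times[-K-2,K+2]^2$. It satisfies \eqref{eq: continuity} by the argument used for $p$.

The product of the three kernels integrates to $1/(1-\eta)$ over $(r,y_0,v_0)$. The integrand vanishes unless $|r-x|\le2\eta$, $|y_0-y|\le2\eta$, and $|v_0-v|\le(K+1)\eta$. Since $\log p$ is uniformly continuous on compact sets, we obtain $\sum_i\rho_i\le(1+\eps)p$ for small $\eta$.

On $E$ we have $\sup|g-f|\le2(K+1)\eta$. Also $(1-\eta)s+\eta\xi_0<s$, so $g'(s)\to f'(s)$ as $\eta\to0$. We may therefore choose $\eta$ so that, in addition,
\begin{equation}\label{eq: close}
\sup|g-f|\le\eps\ \text{ on }E,\qquad Q\big[\,|(g(s),g'(s))-z_I|>2\eps\,\big]\le2\eps.
\end{equation}

\textit{Step 3: restoring $p$.} Define
\[
\rho_0\coloneqq p-(1-\eps)\sum_{i=1}^M\rho_i\ \ge\ \eps^2p,\qquad\tilde\rho_i\coloneqq(1-\eps)\rho_i+\rho_0/M.
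\]
Each $\tilde\rho_i$ is positive, satisfies \eqref{eq: continuity}, and equals $p/M$ outside a compact set. Lemma \ref{lem: realize} gives a path measure $P_i$ with densities $\tilde\rho_i$. Since $\sum_i\tilde\rho_i=p$, the law $P\coloneqq\sum_iP_i$ is compatible. Give a path drawn from $P_i$ the label $I=i$.

For each $x$, compare the law of $(I,f(x),f'(x))$ under $P$ with that of $(I,g(x),g'(x))$ under $Q$. Both dominate the measure with densities $(1-\eps)\rho_i(x,\cdot,\cdot)$, whose mass is at least $1-2\eps$. They therefore differ by at most $2\eps$ on every event. At $x=s$, this and \eqref{eq: close} give $P[\,|(f(s),f'(s))-z_I|>2\eps\,]\le4\eps$. Consequently, up to an absolute multiple of $\eps$ at each step,
\[
\mathbb{E}_P\,\psi(f(s),f'(s),f(x))\approx\mathbb{E}_P\,\psi(z_I,f(x))\approx\mathbb{E}_Q\,\psi(z_I,g(x))\approx\mathbb{E}_Q\,\psi(f(s),f'(s),f(x)).\qedhere
\]
\end{proof}

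\subsection{Attaining the Minimum Cut}
Fix $t>s$. For $n\ge1$, let $x_k\coloneqq s+k(t-s)/n$ and define
\begin{align*}
r_k(y,y')&\coloneqq P^\circ[f(x_{k-1})\le y,\ f(x_k)>y'],\\
D^{(n)}(a,b)&\coloneqq\inf\left\{\sum_{k=1}^nr_k(y_{k-1},y_k):\ y_0=a,\ y_n=b,\ y_1,\ldots,y_{n-1}\in\R\right\}.
\end{align*}

\begin{slemma}\label{lem: discrete}
For all $a,b\in\R$, $\liminf_{n\to\infty}D^{(n)}(a,b)\ge D_{s,t}(a,b)$.
\end{slemma}

\begin{proof}
Fix $\eps\in(0,1)$. A sequence $(y_k)$ may make arbitrarily steep steps, so all estimates below are uniform in the slope.

\textit{Step 1: bounded levels.} Choose $R>|a|+|b|$ such that $\int_s^t\{L(x,R,0)+L(x,-R,0)\}\,dx\le\eps$. By inclusion of events, both $r_k(y\vee z,y'\vee z)$ and $r_k(y\wedge z,y'\wedge z)$ are at most $r_k(y,y')+r_k(z,z)$. By \eqref{eq: rice}, $\sum_kr_k(z,z)\le\int_s^tL(x,z,0)\,dx$. Truncating $(y_k)$ to $[-R,R]$ therefore raises its cost by at most $\eps$. We consider only such sequences from now on.

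\textit{Step 2: bounded derivatives.} We have $(v-w)_+\ge w_--|v|$, and $\int p\,dv$ is bounded away from zero on $\X\times[-R,R]$. Hence there is a constant $c_R$ such that
\begin{equation}\label{eq: coercive}
1+w_-\le c_R\{1+L(x,y,w)\}\quad\text{for all }x\in\X,\ |y|\le R,\ w\in\R.
\end{equation}
Let $L_K$ be defined as $L$ with the integral restricted to $|v|\le K$. Since $(v-w)_+\le(1+|v|)(1+w_-)$, we have $L-L_K\le BK^{-2}(1+w_-)$. By \eqref{eq: coercive}, we can fix $K$ such that $L_K\ge(1-\eps)L-\eps$ on the same set.

\textit{Step 3: one interval.} Let $\eta\coloneqq(t-s)/n$, and let $\gamma$ interpolate the points $(x_k,y_k)$ linearly. Write $x=x_{k-1}$, $y=y_{k-1}$, and $w=(y_k-y_{k-1})/\eta$. The function $A$ associated with $P^\circ$ is locally bounded. So for large $n$, every path with $|f(x)|\le R+1$ and $|f'(x)|\le K$ satisfies $|f(x+\eta)-f(x)-\eta f'(x)|\le c\eta^2$. Here and below $c$ denotes constants that depend only on $p$, $R$, and $K$.

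The event defining $r_k(y_{k-1},y_k)$ therefore contains all paths with $(f(x),f'(x))=(z,v)$ such that
\[
|v|\le K,\qquad y_k-\eta v+c\eta^2<z\le y;
\]
such $z$ satisfy $|z|\le R+1$ once $\eta K\le1$. Dropping the term $c\eta^2$ adds probability $O(\eta^2)$, and $y_k-\eta v=y-\eta(v-w)$. Substituting $z=y-u(v-w)=\gamma(x+u)-uv$ for $v>w$, we obtain
\[
r_k(y_{k-1},y_k)\ge\int_0^\eta\int_{-K}^K(v-w)_+\,p\big(x,\gamma(x+u)-uv,v\big)\,dv\,du-c\eta^2.
\]
For large $n$, uniform continuity of $\log p$ on compact sets shows that the density in this integral is at least $(1-\eps)p(x+u,\gamma(x+u),v)$. Summing over $k$ gives
\begin{align*}
\sum_{k=1}^nr_k(y_{k-1},y_k)&\ge(1-\eps)\int_s^tL_K(x,\gamma,\gamma')\,dx-cn\eta^2\\
&\ge(1-\eps)^2D_{s,t}(a,b)-2\eps-cn\eta^2.
\end{align*}
Let $n\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{slemma}\label{lem: rewire}
There are weakly compatible laws $Q_N$ such that $Q_N[f(s)\le a,\ f(t)>b]\to D_{s,t}(a,b)$ for all $t\in(s,1]$ and $a,b\in\R$.
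\end{slemma}

\begin{proof}
Draw $f_1,\ldots,f_N$ independently from $P^\circ$.

\textit{Step 1: general position.} The density of $f_i(x)$ is bounded uniformly in $x$. Hence the expected length of $\{x:|f_1-f_2|\le\eps\}$ is $O(\eps)$. If $f_1-f_2$ and its derivative vanish at a common point, this length divided by $\eps$ tends to infinity. By Fatou's lemma, that has probability zero. Similarly, the expected length of $\{x:|f_1-f_2|\le\eps,\ |f_1-f_3|\le\eps\}$ is $O(\eps^2)$, while a point common to the three curves would make it at least of order $\eps$. Thus, almost surely, the curves meet at finitely many points, and exactly two curves cross transversally at each. Almost surely no crossing occurs at a given score.

\textit{Step 2: rerouting.} Define $g_i\coloneqq f_i$ on $[-1,s]$. To the right of $s$, the curves $g_i$ run along the graphs of the $f_j$. Whenever two of them arrive at a crossing, the one that was lower at $s$ leaves along the upper branch and the other along the lower branch. Except at finitely many $x$, the list $(g_i(x),g_i'(x))_{i\le N}$ is a permutation of $(f_i(x),f_i'(x))_{i\le N}$. Let $Q_N$ be the law of $g_I$, where $I$ is uniform and independent of the curves. Then $Q_N$ is weakly compatible. By \eqref{eq: rice}, $Q_N[f(s)\le a,\ f(t)>b]\le D_{s,t}(a,b)$.

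\textit{Step 3: a discrete cut.} Fix $a,b,t$, and $n$. We claim that there are random levels $y_0=a,y_1,\ldots,y_n=b$ such that
\begin{equation}\label{eq: cut}
\#\{i:g_i(s)\le a,\ g_i(t)>b\}\ge\sum_{k=1}^n\#\{i:f_i(x_{k-1})\le y_{k-1},\ f_i(x_k)>y_k\}.
\end{equation}
Call $g_i$ \textit{red} if $g_i(s)\le a$. List the crossings in $(s,t)$ from left to right. Crossings at the same score involve disjoint pairs and may be listed in any order. After $l$ crossings, let $T_l(j)$ be the set of indices of the $j$ highest curves $f_i$, and let $\nu_l(j)$ be the number of red curves among the $j$ highest $g_i$, for $0\le j\le N$. Put $S_{-1}\coloneqq\{i:f_i(s)>a\}$.

We show by induction on $l$ that for every $j$ there are sets $S_0,\ldots,S_l$, with each $S_m$ of the form $T_m(\cdot)$ and $S_l=T_l(j)$, such that
\begin{equation}\label{eq: chain}
\nu_l(j)=\sum_{m=0}^l|S_m\setminus S_{m-1}|.
\end{equation}
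For $l=0$ this is the definition of $\nu_0$. Suppose crossing $l$ involves positions $j^*$ and $j^*+1$ from the top. There are three cases.
\begin{itemize}
\item If $j\ne j^*$, then $\nu_l(j)=\nu_{l-1}(j)$ and $T_l(j)=T_{l-1}(j)$.
\item If $j=j^*$ and at least one of the two arriving curves is red, then a red curve leaves on top. So $\nu_l(j)=\nu_{l-1}(j-1)+1$, while $|T_l(j)\setminus T_{l-1}(j-1)|=1$.
\item If $j=j^*$ and neither is red, then $\nu_l(j)=\nu_{l-1}(j+1)$, while $T_l(j)\subset T_{l-1}(j+1)$.
\end{itemize}
Appending $T_l(j)$ to the chain for $j$, $j-1$, or $j+1$, respectively, proves \eqref{eq: chain}.

Apply \eqref{eq: chain} after the last crossing, with $j$ equal to the number of curves above $b$ at $t$. Its left-hand side is then the left-hand side of \eqref{eq: cut}. Keep only $S_{-1}$ and the sets in force at $x_1,\ldots,x_n$. This does not increase the sum, because $|S''\setminus S|\le|S''\setminus S'|+|S'\setminus S|$. The set in force at $x_k$ equals $\{i:f_i(x_k)>y_k\}$ for some real $y_k$, and we can take $y_n=b$. This proves \eqref{eq: cut}.

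\textit{Step 4: limits.} By the Glivenko--Cantelli theorem for quadrants, the $k$th term on the right of \eqref{eq: cut}, divided by $N$, converges to $r_k(y_{k-1},y_k)$ uniformly in the two levels. Taking expectations gives $\liminf_NQ_N[f(s)\le a,\ f(t)>b]\ge D^{(n)}(a,b)$ for every $n$. Lemma \ref{lem: discrete} completes the proof.
\end{proof}

Each $Q_N$ gives $f(s)$ and $f(t)$ the laws $F_s$ and $F_t$, by continuity of the paths. The couplings of $F_s$ and $F_t$ form a weakly compact set, and they have continuous distribution functions. Lemma \ref{lem: rewire} therefore shows that $H^\star_{s,t}$ is such a coupling and that
\begin{equation}\label{eq: limit}
(f(s),f(t))\to_d H^\star_{s,t}\quad\text{under }Q_N,\text{ for every }t\in(s,1].
\end{equation}

\begin{slemma}\label{lem: uncross}
Every coupling $H$ of $F_s$ and $F_t$ with $H\ge H^\star_{s,t}$ is a weak limit of laws of $(f(s),f(t))$ under weakly compatible laws.
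\end{slemma}

\begin{proof}
Fix $M$. Cut the two axes at the quantiles of order $1/M,\ldots,(M-1)/M$ of $F_s$ and $F_t$, respectively, and number the intervals in increasing order. A coupling then determines an $M\times M$ matrix of cell probabilities, with all row and column sums equal to $1/M$. Let $\mathcal{M}$ be the closure of the set of matrices that arise from weakly compatible laws, and let $h$ be the matrix of $H$. Two couplings with the same matrix have distribution functions within $2/M$ of each other. Since $M$ is arbitrary, it suffices to show that $h\in\mathcal{M}$.

\textit{Step 1: transfers.} Let $m\in\mathcal{M}$, $i<i'$, $j<j'$, and $0<\eps<\min\{m_{ij'},m_{i'j}\}$. We claim that moving mass $\eps$ from each of the cells $(i,j')$ and $(i',j)$ to the cells $(i,j)$ and $(i',j')$ gives a matrix in $\mathcal{M}$. By approximation, we may suppose that $m$ arises from a weakly compatible $Q$. Let $Q_1$ and $Q_2$ be its conditional laws given the cells $(i,j')$ and $(i',j)$.

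Draw $f_1\sim Q_1$ and $f_2\sim Q_2$ independently. Then $f_1(s)<f_2(s)$ and $f_1(t)>f_2(t)$, so the curves meet in $(s,t)$. Exchange their continuations at the first such point, and let $\tilde Q_1$ and $\tilde Q_2$ be the laws of the new curves. At almost every $x$, the exchange only permutes the two pairs of level and slope. Hence $Q-\eps(Q_1+Q_2)+\eps(\tilde Q_1+\tilde Q_2)$ is weakly compatible, and it has the required matrix.

\textit{Step 2: reaching $h$.} For $m\in\mathcal{M}$, let $\Delta(k,l)\coloneqq\sum_{k'\le k,\,l'\le l}(h_{k'l'}-m_{k'l'})$. The set of $m\in\mathcal{M}$ with $\Delta\ge0$ is compact. It contains the matrix of $H^\star_{s,t}$, by \eqref{eq: limit}. Choose $m$ in this set to minimize $\sum_{k,l}\Delta(k,l)$, and suppose that $m\ne h$.

Let $(i,j)$ be the first pair in lexicographic order with $\Delta(i,j)>0$. Then $m$ and $h$ agree in all earlier cells, and $h_{ij}>m_{ij}$. Since the row sums agree, there is a first $j'>j$ with $m_{ij'}>h_{ij'}$, and $\Delta(i,l)>0$ for $j\le l<j'$. Since the sums of column $j$ agree, there is a first row $i'>i$ such that $m_{i'j''}>0$ for some $j''$ with $j\le j''<j'$. For $i\le k<i'$ and $j\le l<j'$, the choice of $i'$ and the identity $\Delta(i,j-1)=0$ give
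\[
\Delta(k,l)=\Delta(k,j-1)+\Delta(i,l)+\sum_{i<k'\le k,\ j\le l'\le l}h_{k'l'}>0.
\]
Transfer a small mass $\eps$ from $(i,j')$ and $(i',j'')$ to $(i,j'')$ and $(i',j')$. This lowers $\Delta(k,l)$ by $\eps$ for $i\le k<i'$ and $j''\le l<j'$, and changes no other entry of $\Delta$. By Step 1, this contradicts minimality.
\end{proof}

\subsection{Proofs of Theorem \ref{thm: main}, Corollary \ref{cor: loss}, and Proposition \ref{prop: own}}
\begin{proof}[Proof of Theorem \ref{thm: main}]
Part (i) was shown together with \eqref{eq: limit}. The set on the right-hand side of (ii) is weakly closed, so it contains $\mathcal{I}_{s,t}$ by Lemma \ref{lem: rice}. The reverse inclusion follows from Lemmas \ref{lem: uncross} and \ref{lem: smooth}. For (iii), apply Lemma \ref{lem: smooth} to $Q_N$ with $\eps=1/(N+2)$ and use \eqref{eq: limit}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: loss}]
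Let $(U_s,U_t)\sim H$. The probability of opposite signs is $F_s(0)+F_t(0)-2H(0,0)$, which decreases in $H$. For every $d\in\R$,
\[
\E{(U_t-U_s-d)_+}=\int\{F_s(a)-H(a,a+d)\}\,da,
\]
which also decreases in $H$. The mean of $U_t-U_s$ is fixed and the marginals have finite second moments. Hence $\E{\ell(U_t-U_s)}$ is finite and decreases in $H$. By Theorem \ref{thm: main}, $\mathcal{I}_{s,t}$ is convex, its smallest element is $H^\star_{s,t}$, and its largest is the comonotone coupling $\min\{F_s(a),F_t(b)\}$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: own}]
Given $(U_s,W,U_t)$, draw $f_1$ from $P$ conditional on $(f(s),f'(s))=(U_s,W)$, and draw $f_2$ from $P$ conditional on $(f(s),f(t))=(U_s,U_t)$. Each has unconditional law $P$, and they agree at $s$. The curve that follows $f_1$ up to $s$ and $f_2$ afterward has a weakly compatible law. Its value at $s$, left derivative at $s$, and value at $t$ are $(U_s,W,U_t)$. Apply Lemma \ref{lem: smooth}.
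\end{proof}

\subsection{Proofs of Propositions \ref{prop: band} and \ref{prop: feasible}}\label{app: band}
For $\beta\in[0,1]$, define
\[
\Phi_k(\beta)\coloneqq\int_{1-\beta}^1F_V^{-1}(u)\,du+\E{(V-k)_+}-\beta k.
\]
This function is concave in $\beta$. At $\beta=\alpha$ it is continuous in $k$ with slope at most $-\alpha$, so $k_\alpha$ is well defined.

\begin{proof}[Proof of Proposition \ref{prop: band}]
Fix $k\ge0$ and let $G(x)\coloneqq\int_{-1}^x(|Z'|-k\lambda)$. Let $\mathcal{A}$ be the set of $c\in(-1,1)$ such that $G(x)>G(c)$ for some $x>c$. Let $\mathcal{B}$ be the set of those such that $G(x)<G(c)$ for some $x<c$. The band with constant $k$ can fail only if $C\in\mathcal{A}\cup\mathcal{B}$.

By Riesz's rising sun lemma, each of $\mathcal{A}$ and $\mathcal{B}$ is a disjoint union of open intervals $(c_1,c_2)$ with $G(c_2)\ge G(c_1)$. Since $C$ is independent of $Z$, it follows that $\E{(V-k)\mathbf{1}\{C\in\mathcal{A}\}}\ge0$, and likewise for $\mathcal{B}$. Let $\beta\coloneqq\P{C\in\mathcal{A}\cup\mathcal{B}}$. Adding the two inequalities gives
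\begin{equation}\label{eq: maximal}
0\le\E{(V-k)\mathbf{1}\{C\in\mathcal{A}\cup\mathcal{B}\}}+\E{(V-k)\mathbf{1}\{C\in\mathcal{A}\cap\mathcal{B}\}}\le\Phi_k(\beta).
\end{equation}
Take $k=k_\alpha$. If $\Phi_k(0)=0$, then $|Z'|\le k\lambda$ on $\X$ almost surely, and the band always covers. Otherwise, concavity and $\Phi_k(\alpha)=0$ imply that $\Phi_k<0$ on $(\alpha,1]$, so $\beta\le\alpha$.

For the second claim, let $k<k_\alpha$. Then $\Phi_k(\alpha)>0$, so $\Phi_k>0$ on $(0,\beta']$ for some $\beta'>\alpha$. Suppose first that $V$ is bounded. Give every site the function $Z=\zeta\circ\Lambda$, where $\zeta'(u)\coloneqq F_V^{-1}(1-|2u-1|)$ is extended continuously to $[0,1]$. This reproduces the law of $V$. For $u=(1-\beta)/2$ and $u'=(1+\P{V>k})/2$,
\[
\int_u^{u'}(\zeta'-k)=\Phi_k(\beta)/2.
\]
By symmetry, the band fails whenever $0<|2\Lambda(C)-1|\le\beta'$, which has probability $\beta'>\alpha$.

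If $V$ is unbounded, apply this construction to the lowest fraction $1-\eps$ of its distribution. Give the remaining sites linear functions $\zeta$, with slopes drawn from the upper tail. For small $\eps$, the truncated distribution still has $\Phi_k(\beta')>0$, and $(1-\eps)\beta'>\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: feasible}]
Let $\tilde V_j\coloneqq|\tilde W_j|/\lambda(C_j)$. By conditional Jensen's inequality and the bias condition, $\mathbb{E}[(\tilde V_j-u)_+]\ge\E{(V-u)_+}-o(1)$ uniformly in $u$. Replacing the left-hand side by its sample average changes it by at most $\int|\hat F-F_{\tilde V}|$, where $\hat F$ is the empirical distribution function. The expectation of this integral is at most $\int_0^\infty\min\{J^{-1/2},2\mathbb{P}[\tilde V_j>u]\}\,du$, which tends to zero because the second moments are bounded. Finally,
\[
\int_{1-\alpha}^1F_V^{-1}(u)\,du=\inf_u\left\{\alpha u+\E{(V-u)_+}\right\}.
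\]
Hence the empirical version of $\Phi_k(\alpha)$ is at least $\Phi_k(\alpha)-o_p(1)$ uniformly in $k$, and so $\hat k_\alpha\ge k_\alpha-o_p(1)$.

For small $\eps>0$, the limit superior of the failure probability is therefore at most the number $\beta$ in \eqref{eq: maximal} for $k=k_\alpha-\eps$. This number satisfies $\Phi_{k_\alpha}(\beta)\ge-2\eps$. Since $V$ is unbounded, $\Phi_{k_\alpha}(0)>0$, and so $\Phi_{k_\alpha}$ is negative and decreasing on $(\alpha,1]$. Let $\eps\to0$.
\end{proof}

\subsection{Proofs of Propositions \ref{prop: linear} and \ref{prop: gauss}}
\begin{proof}[Proof of Proposition \ref{prop: linear}]
By \eqref{eq: linear}, the random line $f(x)\coloneqq\tau(s)+(x-s)\tau'(s)$ has densities $p(x,\cdot,\cdot)$ on $[s,t]$. So \eqref{eq: rice} gives $\P{f(s)\le a,\ f(t)>b}\le D_{s,t}(a,b)$. For the reverse inequality, take the straight cut $\gamma(x)=a+w(x-s)$ with $w=(b-a)/(t-s)$. By \eqref{eq: linear} and the substitution $y=a-(x-s)(v-w)$,
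\[
\int_s^tL(x,\gamma,w)\,dx=\int_w^\infty\int_{a-(t-s)(v-w)}^ap(s,y,v)\,dy\,dv=\P{f(s)\le a,\ f(t)>b}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: gauss}]
Let $f$ have a compatible law. Let $\bar\tau(x)$ and $\sigma(x)$ be the mean and standard deviation of $f(x)$. Fubini's theorem gives $\bar\tau'=\E{f'}$ and $\sigma\sigma'=\Sigma_{12}$. Put $\chi\coloneqq(f-\bar\tau)/\sigma$. Then $(\chi(x),\chi'(x))$ has mean zero and covariance matrix $\mathrm{diag}(1,\omega(x)^2)$.

Thus $x\mapsto\chi(x)$ is a curve on the unit sphere of $L^2$. By Minkowski's inequality, its length over $[s,t]$ is at most $\int_s^t\omega$. The angle between its endpoints is therefore at most $\theta_{s,t}$, which is the correlation bound. The bound passes to weak limits because the marginals are fixed and have finite second moments.

Now suppose that $p(x,\cdot,\cdot)$ is Gaussian. Choose a continuously differentiable curve $e$ from $\X$ to the unit sphere of $\R^3$ with $|e'|=\omega$ and $e(s)^\top e(t)=\cos\theta_{s,t}$. A great circle serves if $\int_s^t\omega\le\pi$. Otherwise, use half a great circle and spend the excess length on turns around a small circle tangent to it. For a standard normal vector $\xi$ in $\R^3$, the law of $\bar\tau+\sigma\,\xi^\top e$ is compatible. Hence the Gaussian coupling $H$ with correlation $\cos\theta_{s,t}$ lies in $\mathcal{I}_{s,t}$, and $H\ge H^\star_{s,t}$ by Theorem \ref{thm: main}.

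By Hoeffding's covariance identity, $\iint(H-H^\star_{s,t})$ is the difference between the two covariances. It is nonpositive by the correlation bound, since $H^\star_{s,t}\in\mathcal{I}_{s,t}$. Both functions are continuous, so $H=H^\star_{s,t}$. This law is the lower Fr\'echet--Hoeffding bound exactly when $\theta_{s,t}=\pi$, which gives the last claim.
\end{proof}

\end{document}
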